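# A short proof that delayed feedback makes the firing statistics of a Poisson-driven binding neuron non-Markovian

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike train does not display the impulses that are still travelling back to the neuron, although they affect its later firing. Kravchuk and Vidybida proved that, as a result, the interspike intervals of a binding neuron with delayed excitatory feedback and Poisson input are not a Markov chain of any finite order. In their model the feedback line holds at most one impulse, the threshold is 2, the delay is shorter than the neuron's memory time, and the output is stationary.

We prove their theorem without computing any probability density. We construct two pasts that are followed by the same burst of spikes but give different forecasts for the next interval. The only calculation is a count of Poisson impulses in one time window. The proof applies to every threshold $N_0\ge2$, all positive delays and memory times, and any initial state of the line.

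## 1. Introduction

In a recurrent network, part of the state is carried by impulses in transit. A record of interspike intervals (ISIs) omits this part, so old intervals may help to predict new ones. Such memory has been measured: Ratnam and Nelson [1] found that low-order Markov chains fail to describe the ISIs of electrosensory afferents.

Kravchuk and Vidybida [2] showed that one delayed feedback line can rule out every finite order. For a binding neuron with threshold 2, they calculate the joint density of $n+2$ successive ISIs and find in it a $\delta$-function whose position depends on the earliest ISI. Vidybida [3] shortened this calculation and extended it to a class of excitatory neurons. His is the simplest earlier proof known to us. It finds the form of the stationary distribution of the line's state, integrates against it over $n+2$ regions, and follows the $\delta$-functions through a quotient of two joint densities. The proofs for inhibitory feedback [4, 5] have the same plan, with jumps in place of $\delta$-functions.

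In this paper a coupling replaces all of these steps. Three ingredients come from the earlier work. The use of many ISIs within a single delay is from [2], and so is the remark that a long ISI reveals the state of the line [2, Section 6]. The comparison with a neuron without feedback appears in [3, Section 3.2]. Also, a visible reset that may lie arbitrarily many steps back is a familiar source of unbounded memory in the theory of variable-length chains [6]. Our contribution is to run one burst after two different pasts, and to test the outcome with an event whose probability, given the full history, takes only two values.

## 2. The object under consideration

### 2.1. Binding neuron model

The binding neuron (BN) [7] has a memory time $\tau>0$ and an integer threshold $N_0\ge2$. It keeps each received impulse for time $\tau$. As soon as it holds $N_0$ impulses, it fires and becomes empty. Its external input is a Poisson stream of intensity $\lambda>0$.

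### 2.2. Feedback line action

The line has delay $\Delta>0$ and room for one impulse. A spike that finds the line free enters it, and reaches the neuron as an ordinary input impulse $\Delta$ time units later. A spike that finds the line busy is not fed back. As in [2], the line counts as free at the instant it delivers its impulse. It is therefore occupied just after every firing.

Let $\theta_k$ be the firing moments and $t_k=\theta_{k+1}-\theta_k$ the ISIs. The ISIs are almost surely finite, since $N_0$ Poisson impulses eventually arrive within a time shorter than $\tau$. Let $s_k\in(0,\Delta]$ be the *time to live* of the impulse in the line just after $\theta_k$, so that this impulse is due at $\theta_k+s_k$. The rules above say that

$$
s_{k+1}=\begin{cases}s_k-t_k,& t_k<s_k,\\ \Delta,& t_k\ge s_k.\end{cases}\tag{1}
$$

In particular, $t_k\ge\Delta$ implies $s_{k+1}=\Delta$.

## 3. Statement of the problem

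We start the system at a firing moment, numbered $\theta_{-1}$. The time to live $s_{-1}$ has an arbitrary distribution and is independent of the later input. The stationary regime of [2] corresponds to one choice of this distribution.

Let $\mathcal F_k$ be the full history up to and including $\theta_k$. It determines $s_k$ and all $t_j$ with $j<k$. By the strong Markov property of the Poisson process, the input after $\theta_k$, timed from $\theta_k$, is a Poisson stream independent of $\mathcal F_k$.

**Definition.** *The sequence $t_0,t_1,\dots$ is a Markov chain of order at most $n\ge0$ if, for every $m>n$, the conditional law of $t_m$ given $t_0,\dots,t_{m-1}$ is almost surely a function of $t_{m-n},\dots,t_{m-1}$ alone.*

For $m=n+1$ this requires

$$
\mathbb P(t_{n+1}\in\cdot\mid t_n,\dots,t_1,t_0)=\mathbb P(t_{n+1}\in\cdot\mid t_n,\dots,t_1)\qquad\text{almost surely.}\tag{2}
$$

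**Theorem 1.** *For the system of Section 2, with any $N_0\ge2$ and any $\lambda,\tau,\Delta>0$, equality (2) fails for every $n\ge0$. Hence the output ISIs do not form a Markov chain of any finite order.*

The theorem of [2] is the stationary case with $N_0=2$ and $\Delta<\tau$.

## 4. Proof outline

Put $d=\frac13\min(\Delta,\tau)$. For a Poisson random variable $\Pi$ with mean $2\lambda d$, put

$$
q=\mathbb P(\Pi<N_0),\qquad r=\mathbb P(\Pi=N_0-1)>0 .
$$

**Lemma 1.** *For every $k$,*

$$
\mathbb P(t_k>2d\mid\mathcal F_k)=\begin{cases}q,& s_k>2d,\\ q-r,& s_k\le2d.\end{cases}
$$

**Proof.** Let $\Pi$ count the Poisson impulses in $(\theta_k,\theta_k+2d]$. It is independent of $\mathcal F_k$. The neuron starts empty and forgets nothing in this window, because $2d<\tau$. Until it fires, the line can supply only the impulse due at $\theta_k+s_k$. So $t_k>2d$ exactly when $\Pi+\mathbf 1\{s_k\le2d\}<N_0$. ∎

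The proof of the theorem has three steps.

- *Step 1.* Choose two pasts, one giving $s_1\ge3d$ and the other $d<s_1<2d$.
- *Step 2.* Follow both with the same burst of $n$ ISIs, of total length below $d$. The two times to live stay on opposite sides of $2d$.
- *Step 3.* Deduce from Lemma 1 that the burst alone cannot determine the forecast of the next ISI.

## 5. Main argument

Fix $n\ge0$. Write $X=(t_1,\dots,t_n)$, and let $|X|$ be the sum of its entries. For $n=0$ the vector is empty and $|X|=0$.

### 5.1. Two pasts

Consider the following events in $\mathcal F_1$:

$$
A=\{t_0\ge\Delta\},\qquad A'=\{t_{-1}\ge\Delta,\ \ \Delta-2d<t_0<\Delta-d\}.
$$

By (1), we have $s_1=\Delta\ge3d$ on $A$, and $s_1=\Delta-t_0\in(d,2d)$ on $A'$.

Both events have positive probability. Indeed, since $N_0\ge2$, an ISI exceeds $\Delta$ whenever no Poisson impulse arrives in its first $\Delta$ time units. And once $s_0=\Delta$, the ISI $t_0$ lies in $(\Delta-2d,\Delta-d)$ whenever the first $N_0$ Poisson arrival times, measured from $\theta_0$, all do.

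### 5.2. A common burst

Take a copy of the neuron with no feedback line. Start it empty at $\theta_1$ and give it the same Poisson impulses. Let $Y$ be the vector of its first $n$ ISIs, and let

$$
B=\{|Y|<d\}.
$$

Then $Y$ is independent of $\mathcal F_1$. Also $\mathbb P(B)>0$, because $nN_0$ Poisson impulses in $(\theta_1,\theta_1+d)$ suffice for $B$.

On both $A$ and $A'$ we have $s_1>d$, so the neuron and its copy fire together throughout $(\theta_1,\theta_1+d]$. If $B$ also occurs, then $X=Y$, and $s_{n+1}=s_1-|X|$ by (1). Thus

$$
\begin{aligned}
X=Y\ \text{ and }\ s_{n+1}>2d&\qquad\text{on } A\cap B=A\cap\{|X|<d\},\\
X=Y\ \text{ and }\ s_{n+1}<2d&\qquad\text{on } A'\cap B=A'\cap\{|X|<d\}.
\end{aligned}\tag{3}
$$

### 5.3. Forecast of the next interval

Let $C=\{t_{n+1}>2d\}$ and suppose that (2) holds. Then $\mathbb P(C\mid t_0,X)=g(X)$ almost surely, for some measurable function $g$.

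By (3) and Lemma 1, $\mathbb P(C\mid\mathcal F_{n+1})=q$ on $A\cap B$. This event is determined by $(t_0,X)$, so the tower property gives $g(Y)=g(X)=q$ almost surely on it. Since $Y$ is independent of $A$ and $\mathbb P(A)>0$, it follows that $g(Y)=q$ almost surely on all of $B$. By (3), the event $Z=\{g(X)=q\}$ therefore contains $A'\cap B$, up to a null set.

Now evaluate $\mathbb P(C\cap Z)$, first from the definition of $g$ and then from Lemma 1:

$$
q\,\mathbb P(Z)=\mathbb P(C\cap Z)=q\,\mathbb P(Z)-r\,\mathbb P\big(Z\cap\{s_{n+1}\le2d\}\big).
$$

By (3), the last probability is at least $\mathbb P(A'\cap B)=\mathbb P(A')\,\mathbb P(B)>0$. This contradiction proves Theorem 1. ∎

## 6. Particular cases

Lemma 1 and (3) give both forecasts explicitly, in terms of observable events. For every $n\ge0$,

$$
\begin{aligned}
\mathbb P(t_{n+1}>2d\mid A,\ t_1+\dots+t_n<d)&=q,\\
\mathbb P(t_{n+1}>2d\mid A',\ t_1+\dots+t_n<d)&=q-r.
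\end{aligned}\tag{4}
$$

For $N_0=2$ these values are $(1+2\lambda d)e^{-2\lambda d}$ and $e^{-2\lambda d}$. The simulations in [2] use $\tau=10$ ms, $\Delta=8$ ms and $\lambda=150\ \mathrm s^{-1}$. There $2\lambda d=0.8$, and the two forecasts are approximately $0.81$ and $0.45$, however many spikes the burst contains.

## 7. Other neuronal models

This section is not needed for Theorem 1. It shows that conditioning on the event $A$ also shortens the proof for the class of neurons in [3]. Here we keep the moving atom of [2, 3], but still avoid the stationary distribution and the integration over it.

**Theorem 2** (Vidybida [3], in the stationary regime). *Replace the BN in Section 2 by a deterministic neuron that fires only on receiving an impulse and returns to one fixed state after each firing. Suppose that its ISI without feedback has a density $p^0$ that is positive on $(0,\infty)$, and that its ISIs with feedback are almost surely finite. Then the latter do not form a Markov chain of any finite order.*

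**Proof.** Let $T(\omega)$ be the first firing time of the neuron when it starts in its fixed state and receives impulses at the set of times $\omega$. As usual, $T$ is taken to be measurable. Let $\eta$ be a Poisson stream of intensity $\lambda$ on $(0,\infty)$. Given $\mathcal F_k$, the ISI $t_k$ has law $F_{s_k}$, where $F_s$ is the law of $T(\eta\cup\{s\})$.

The Mecke equation [8, Theorem 4.1] states that, for measurable $h\ge0$,

$$
\mathbb E\sum_{s\in\eta}h(s,\eta)=\lambda\int_0^\infty\mathbb E\,h(s,\eta\cup\{s\})\,ds .
$$

Taking $h(s,\omega)=\mathbf 1\{s\in I,\ T(\omega)=s\}$ gives $\int_Ip^0(s)\,ds=\lambda\int_IF_s(\{s\})\,ds$ for every Borel set $I$. Hence, as in [3], $F_s$ has an atom at $s$ for almost every $s$.

Until the line delivers its impulse, the neuron behaves as it would without feedback. So $\mathbb P(t_k\ge s_k\mid\mathcal F_k)\ge\int_\Delta^\infty p^0(t)\,dt>0$. Applying this with $k=-1,0$ and using (1), we get $\mathbb P(A)>0$. For the same reason, given $A$, the vector $(t_1,\dots,t_{n+1})$ has the positive density $\prod_ip^0(t_i)$ on the simplex $t_1+\dots+t_{n+1}<\Delta$. There the law of $t_{n+2}$ given $t_0,\dots,t_{n+1}$ is $F_{\Delta-t_1-\dots-t_{n+1}}$.

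Suppose that the ISIs form a Markov chain of order at most $n$. Then this law equals some law $K_x$ depending only on $x=(t_2,\dots,t_{n+1})$, for almost every $(t_1,x)$ in the simplex. By Fubini's theorem, there is an $x$ with $|x|<\Delta$ such that $K_x=F_s$ for almost every $s\in(0,\Delta-|x|)$. The single probability law $K_x$ then has uncountably many atoms, which is impossible. ∎

## 8. Conclusions and discussion

The theorem of Kravchuk and Vidybida follows from three features of their model. A long ISI resets the line. Any number of spikes can occur before the impulse in the line returns, and their timing is governed by the Poisson input alone. The returning impulse then changes the chance of the next spike. None of this requires stationarity, threshold 2, or the inequality $\Delta<\tau$.

The gap $r$ in (4) does not decrease with $n$, and the events that exhibit it involve no exact coincidences of spike times. The probability of the required burst, however, tends to zero as $n$ grows. The result therefore excludes an exact Markov description of finite order, but does not exclude a good approximation by one.
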